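# On the Communication Complexity of Federated AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

When one class is rare, scoring models are usually judged by the area under the ROC curve (AUC), and their training data are often split among institutions. Federated AUC algorithms need few communication rounds under the Polyak–Łojasiewicz (PL) condition and polynomially many without it. It has been unclear whether these costs belong to the problem or to the algorithms, because the corresponding lower bounds restrict what clients may compute. We remove that restriction.

Consider the square AUC loss of a $d$-dimensional linear scorer with condition number $O(\kappa)$. Put $k=\sqrt\kappa\ln(1/\epsilon)$ and let $d\ge\mathrm{poly}(k)$. We prove that **every** randomized protocol that reaches accuracy $\epsilon$ transmits $\Omega(dk)$ bits. It also uses $\Omega(k)$ rounds, unless it transmits $d^2/\mathrm{poly}(k)$ bits. Without the PL condition, an $\epsilon$-stationary point costs $\Omega(d/\epsilon)$ bits and $\Omega(1/\epsilon)$ rounds in the same sense. Accelerated gradient methods match the round bounds up to constants and the bit bounds up to a logarithm. The obstruction also applies to the AUC itself: with $o(d\sqrt\kappa)$ bits, the learned linear scorer has expected AUC at most $1/2+o(1)$ on instances where the best one has AUC $0.99$. Our bounds carry over to distributed least squares and to multi-pass streaming regression.

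## 1 Introduction

In medical screening and fraud detection, a classifier can be accurate while missing nearly every positive example. The AUC, which is the probability of ranking a positive example above a negative one, does not have this defect. Training for AUC is awkward in federated learning (FL), since the two examples in a pair may belong to different clients.

Guo et al. (2020) and Yuan et al. (2021) gave communication-efficient algorithms for this problem under the PL condition. The round complexity in the latter work depends only logarithmically on the accuracy. The paper *On the Convergence of Federated Deep AUC Maximization* (Anonymous), which we call the FMGDA paper, observes that the PL condition fails even for a network with one neuron. It states a bound of $\tilde O(\epsilon^{-2})$ rounds without that condition, and attributes the faster earlier rates to the strength of their assumption.

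This raises a question that no analysis of a particular algorithm can answer: **how much communication does federated AUC maximization actually require?** In the cross-silo setting, a client can do far more than take gradient steps. It can invert its covariance matrix, sketch it, or send a nonlinear encoding of its data.

To our knowledge, the question has been open even for a linear scorer, such as the last layer of a deep network with frozen features. The loss is then quadratic. Clients can send their covariance matrices, which takes one round and $\tilde O(d^2)$ bits each. They can also run an accelerated method, which takes $O(\sqrt\kappa\log(1/\epsilon))$ rounds of $\tilde O(d)$ bits each. The known unconditional bounds do not rule out a protocol with a constant number of rounds and $\tilde O(d)$ bits when $d$ is large compared with $\kappa$. We show that no such protocol exists, and that the accelerated method is optimal in both resources.

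**Contributions.**

- We prove lower bounds of $\Omega(d\sqrt\kappa\log(1/\epsilon))$ bits and $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds for protocols with arbitrary messages and unlimited computation (Theorem 1). The round bound holds up to a nearly quadratic communication budget. Each client holds only $d$ examples.
- We deduce tight bounds for linear scorers without the PL condition, and a tight bound on the number of passes of a streaming algorithm with subquadratic memory (Corollaries 1 and 2).
- We prove a lower bound for the AUC itself, so a different surrogate loss does not help (Theorem 2).
- Our main tool bounds how quickly two parties can follow a vector through alternating random rotations (Theorem 3). Up to constants, each step costs one message, and that message must have length proportional to the dimension.

Our bounds are tight for linear scorers in high dimension. For non-convex networks, we do not close the gap between $\epsilon^{-1}$ and $\epsilon^{-2}$ rounds.

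## 2 Related Works

Table 1: Lower bounds for minimizing a quadratic shared by two clients. Here $k=\sqrt\kappa\ln(1/\epsilon)$ and $d\ge\mathrm{poly}(k)$.

| Reference | Protocols covered | Rounds | Bits |
|---|---|---|---|
| Tsitsiklis & Luo (1987); Korhonen & Alistarh (2021) | arbitrary messages | – | $\Omega(d\log(1/\epsilon))$ |
| Arjevani & Shamir (2015) | iterates obey a span condition | $\Omega(k)$ | – |
| Arjevani & Shamir (2015) | arbitrary messages, one round | – | $\Omega(d^2)$ |
| **Theorem 1** | **arbitrary messages** | $\Omega(k)$ below $cd^2/k^6$ bits | $\Omega(dk)$ |

### 2.1 AUC Maximization

Gao et al. (2013) optimize the square AUC loss in one pass by storing covariance matrices. Ying et al. (2016) avoid that storage with a minimax reformulation, which Liu et al. (2020) extend to neural networks. The federated algorithms mentioned above use this reformulation. Vangapally et al. (2026) extend the line of work to cyclic client participation.

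### 2.2 Lower Bounds in Restricted Models

Chain-shaped quadratics are the classical hard instances for first-order methods (Nesterov, 2004). Arjevani & Shamir (2015), the closest work to ours, give alternate links of such a chain to different machines. Their multi-round bound assumes that iterates lie in spans generated by local gradients and Hessians. Without that assumption, they treat a single round.

Recent lower bounds for minimax, federated and decentralized optimization also work in oracle models or restrict the messages (Zhang et al., 2026; Novoselov et al., 2026; Yarmoshik & Klimenko, 2026; Tyurin, 2026). Simchowitz et al. (2018) and Braverman et al. (2020) allow arbitrary randomized algorithms, but these see the matrix only through matrix-vector products. As in that literature, we use rotation-invariant instances and track overlaps with hidden directions. Our clients, however, know their entire matrices.

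### 2.3 Communication Complexity

The bounds of Tsitsiklis & Luo (1987) and Korhonen & Alistarh (2021) do not grow polynomially with $\kappa$. Bounds of order $d^2$ are known for linear systems and regression when the condition number is not held fixed (Dagan et al., 2019; Vempala et al., 2020; Ghadiri et al., 2024).

Our induction follows the pattern of pointer-chasing proofs (Nisan & Wigderson, 1993; Yehudayoff, 2020). One reveals the past of a path and uses the conditional independence of the two inputs. Ordinary pointer chasing is insufficient here, because a pointer table of size $d$ fits in one message of $\tilde O(d)$ bits. We replace the tables by dense rotations. The new difficulty is that a vector can be partly known, and this partial knowledge can be passed along the path.

## 3 Preliminaries

**Notations.** We write $\Pi_W$ for the orthogonal projection onto a subspace $W$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $\Sigma\succeq0$, $\|\Sigma\|_{(s)}$ is the sum of its $s$ largest eigenvalues. Shannon entropy $\mathrm{Ent}$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The standard normal distribution function is $\Psi$. The letter $C$ denotes an absolute constant that may change from line to line.

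There are $N\ge2$ clients. Client $i$ knows a distribution $\mathcal D_i$ on $\mathbb R^d\times\{\pm1\}$, for example the empirical distribution of its data. Let $x^+$ and $x^-$ be independent draws from the positive and negative classes of $\frac1N\sum_i\mathcal D_i$. For the scorer $\langle\theta,x\rangle$, define

$$\mathrm{AUC}(\theta)=\Pr[\langle\theta,x^+-x^-\rangle>0]+\tfrac12\Pr[\langle\theta,x^+-x^-\rangle=0],$$

$$P(\theta)=\mathbb E\,(1-\langle\theta,x^+-x^-\rangle)^2 .\tag{1}$$

Note that $P(0)=1$ and $P^*:=\min P\ge0$.

The minimax formulation in the FMGDA paper has primal function

$$\Phi(\theta,a,b)=p(1-p)\big[P(\theta)-1+(a-\langle\theta,\mathbb Ex^+\rangle)^2+(b-\langle\theta,\mathbb Ex^-\rangle)^2\big],$$

where $p$ is the positive rate. For fixed $p$ and bounded class means, an $\epsilon$-optimal or $\epsilon$-stationary point of $\Phi$ gives an $O(\epsilon)$-optimal or $O(\epsilon)$-stationary point of $P$, respectively. We therefore work with $P$.

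## 4 Protocols and Hard Instances

Algorithm 1 describes the protocols that we allow. All functions in it are arbitrary measurable functions.

**Algorithm 1** General federated protocol

```
1: All parties share a random seed. Client i also knows D_i.
2: for t = 1, 2, ... until the server stops do
3:   Each client sends a bit string, computed from its data,
     the seed, and all messages of earlier rounds.
4:   The server broadcasts these strings at no cost.
5: end for
6: Output: a vector computed from the seed and the messages.
```

As usual, the possible strings of each client form a prefix-free set, given the seed and the earlier rounds. This set may consist of the empty string alone, so partial participation is allowed. Private randomness can be included in the seed.

Let $b_t$ be the total number of bits sent in round $t$. Let $R$, $B$ and $R_{\rm eff}$ be the worst-case values of

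$$\text{the number of rounds},\qquad \sum_tb_t,\qquad \sum_t\min\{1,b_t/d\},$$

respectively. We call $R_{\rm eff}$ the number of *effective rounds*. It satisfies

$$R_{\rm eff}\le\min\{R,\;B/d\}.\tag{2}$$

**The hard instances.** Let $d=2m$, $\kappa\ge8$ and $0<\beta\le1$. Let $U,V$ be independent Haar-distributed $m\times m$ orthogonal matrices, and set

$$\Lambda=\sqrt{\kappa/2},\quad q=1-\frac1\Lambda,\quad T=\begin{pmatrix}0&V\\U&0\end{pmatrix},\quad A=I-qT,\quad v_i=T^i\binom{e_1}{0}.$$

Since $T$ is orthogonal, $A^\top A=AA^\top=:H$, and $H\succeq\Lambda^{-2}I$.

Client 1, called Alice, holds only positives. The other clients, jointly called Bob, hold only negatives. Their features are

$$x^+=\beta v_0+\binom{-qU^\top\omega}{\omega},\qquad x^-=\binom{\omega'}{-qV^\top\omega'},\tag{3}$$

where $\omega,\omega'$ have mean zero and identity covariance. Thus Alice's data depend only on $U$, and Bob's only on $V$. A direct calculation gives

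$$P(\theta)=(1-\beta\langle v_0,\theta\rangle)^2+\|A\theta\|^2.\tag{4}$$

In Theorem 1, $\omega$ and $\omega'$ are uniform on the $d$ points $\pm\sqrt m\,e_j$. In Theorem 2, they are Gaussian.

## 5 Communication Analysis

### 5.1 Assumptions

**Assumption 1** (Normalization). *$\mathbb E[x^+x^{+\top}]\preceq I$ and $\mathbb E[x^-x^{-\top}]\preceq I$.*

**Assumption 2** (Conditioning). *$\nabla^2P\succeq\kappa^{-1}I$.*

Assumption 1 makes $P$ $8$-smooth. Assumption 2 implies the PL inequality $P-P^*\le\frac\kappa2\|\nabla P\|^2$.

The features (3), divided by two, satisfy both assumptions. This division only rescales $\theta$, so we use (3) itself in the proofs.

### 5.2 Lower Bounds for Every Protocol

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge8$, $0<\epsilon\le c$ and $k=\sqrt\kappa\ln(1/\epsilon)$, and let $d\ge k^7/c$ be even. Suppose that on every instance satisfying Assumptions 1 and 2, with $d$ examples per client, a protocol returns $\hat\theta$ such that $P(\hat\theta)-P^*\le\epsilon$ with probability at least $1/2$. Then*

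$$R_{\rm eff}\ge ck\qquad\text{or}\qquad B\ge c\,d^2/k^6.$$

*In particular, by (2):*

1. *$B\ge c\,d\sqrt\kappa\ln(1/\epsilon)$, however many rounds are used.*
2. *$R\ge c\sqrt\kappa\ln(1/\epsilon)$ whenever $B<c\,d^2/k^6$.*

**Corollary 1** (Without the PL condition). *There is an absolute constant $c'>0$ with the following property. Let $\epsilon\le c'$, and let $d\ge\epsilon^{-7}/c'$ be even. Suppose that on every instance satisfying Assumption 1, a protocol achieves $\|\nabla P(\hat\theta)\|\le\epsilon$ with probability at least $1/2$. Then $B\ge c'd/\epsilon$. Moreover, $R\ge c'/\epsilon$ whenever $B<c'\epsilon^6d^2$.*

**Corollary 2** (Streaming). *Take the parameters of Theorem 1. Suppose that a streaming algorithm meets its accuracy guarantee on data sets of $2d$ examples in arbitrary order, and produces its output from its final memory state. If it uses at most $d^2/k^7$ bits of memory, it makes at least $ck/2$ passes.*

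**Remark 1** (Tightness). After the class means have been exchanged, one round suffices to compute $\nabla P$. Nesterov's method then takes $O(k)$ rounds. Without Assumption 2, the method of Kim & Fessler (2021) finds an $\epsilon$-stationary point in $O(1/\epsilon)$ rounds. Accelerated methods tolerate polynomially small gradient errors (see Schmidt et al., 2011), so a logarithmic number of bits per coordinate suffices. Thus our round bounds are tight up to constants, and for fixed $N$ our bit bounds are tight up to this word length. Accelerated compression (Li et al., 2020) reduces the word length further. The exponent $2$ in the threshold $d^2/k^6$ is also optimal, since sending the first two moments solves the problem in one round.

**Remark 2** (Least squares). Function (4) is a least-squares objective. Alice holds $m$ rows, Bob holds $m$ rows, and one row is public. Theorem 1 and its corollaries therefore hold for least-squares regression, and for positive definite systems $(H_1+H_2)\theta=b$ with error measured in the energy norm. This removes the span condition from the quadratic lower bound of Arjevani & Shamir (2015).

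**Remark 3** (Data heterogeneity). Our instances model one site with cases and several sites with controls. They do not satisfy the uniform gradient-dissimilarity bound of the FMGDA paper. For quadratic objectives, that bound forces all local Hessians to be equal.

### 5.3 Hardness of the AUC Itself

A protocol might try to obtain a good ranking without minimizing $P$. The next result does not refer to the value of any surrogate.

**Theorem 2.** *Let $\kappa\ge8$ and $1\le\gamma\le(\kappa/2)^{1/4}$, and let $d\ge\kappa^{7/2}$ be even. There is a distribution over instances with Gaussian classes, all satisfying Assumptions 1 and 2, such that:*

1. *With probability at least $1-3\kappa^{-3/4}$, we have $\max_\theta\mathrm{AUC}(\theta)\ge\Psi(\gamma/2)$.*
2. *Every protocol with $B\le d^2/\kappa^3$ satisfies*
$$\mathbb E\,\mathrm{AUC}(\hat\theta)\le\frac12+C\gamma\sqrt{\frac{R_{\rm eff}+\ln\kappa}{\sqrt\kappa}}.$$

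For $\gamma=5$, the best AUC exceeds $0.99$ with probability tending to one as $\kappa\to\infty$. Nevertheless, $o(d\sqrt\kappa)$ bits give expected AUC at most $1/2+o(1)$. So do $o(\sqrt\kappa)$ rounds within the stated budget.

The theorem covers every model that orders inputs as some linear scorer does. Examples are deep linear networks and the one-neuron network of the FMGDA paper with a vector input, $m_1\,\mathrm{sigmoid}(\langle m_2,x\rangle)$. It makes no claim about unrestricted nonlinear scorers.

### 5.4 Following a Vector Through Random Rotations

Let $M_i=U$ for odd $i$ and $M_i=V$ for even $i$. Put $u_0=e_1$ and $u_i=M_iu_{i-1}$, so that $u_i$ is the nonzero block of $v_i$. Write $u_{<i}=(u_0,\dots,u_{i-1})$.

Consider a deterministic conversation in which Alice knows $U$, Bob knows $V$, and the bits written so far determine who writes next. A division into *phases* cuts the conversation into consecutive, possibly empty, stretches. The end of each stretch must be determined by the bits written so far. Each phase is of one of two kinds:

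- A **short** phase has at most $\ell=\lfloor m/3072\rfloor$ bits, with any number of changes of speaker.
- A **one-sided** phase has any length, but is written by one specified party.

**Theorem 3.** *Suppose that a conversation has $n$ phases and at most $B$ bits, where $B\ge m$. Put $\tau=(B/m^2)^{1/3}$. Let $i\ge1$, and let $\xi$ be any function of the conversation and $u_{<i}$ with $\|\xi\|\le1$. Then, for an absolute constant $C_1$,*

$$\mathbb E\langle\xi,u_i\rangle^2\le2^n(3/4)^i+C_1\,i\,\tau .$$

The proof measures knowledge of $u_i$ by the mass that can be placed in a known subspace of small dimension. Knowledge of $u_i$ from earlier phases may be passed on to $u_{i+1}$ in full. We show that, up to an error $O(\tau)$, at most half of the knowledge gained during a phase can be passed on within that phase.

To prove this, we replay the phase many times against the same matrix. The newly learned directions in different replays are nearly orthogonal. Each replay must therefore pay for its own information about the matrix, and a short phase cannot pay enough.

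## 6 Conclusion

For linear scorers in high dimension, accelerated gradient methods are optimal among all protocols for federated AUC maximization. This holds for bits, up to a logarithm, and for rounds below a nearly quadratic budget. It holds with and without the PL condition. Three questions remain: the regime in which $d$ is a small power of $k$, the dependence of the bit complexity on $N$, and whether standard non-convex architectures require $\epsilon^{-2}$ rounds.

## References

Anonymous. On the convergence of federated deep AUC maximization. Manuscript under double-blind review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

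W. Gao, R. Jin, S. Zhu, and Z.-H. Zhou. One-pass AUC optimization. *ICML*, 2013.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

Z. Guo, M. Liu, Z. Yuan, L. Shen, W. Liu, and T. Yang. Communication-efficient distributed stochastic AUC maximization with deep neural networks. *ICML*, 2020.

D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

J. Korhonen and D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

Z. Li, D. Kovalev, X. Qian, and P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*, 2020.

M. Liu, Z. Yuan, Y. Ying, and T. Yang. Stochastic AUC maximization with deep neural networks. *ICLR*, 2020.

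E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

J. Q. Su and J. S. Liu. Linear combinations of multiple diagnostic markers. *JASA*, 1993.

J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

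A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

U. Vangapally, W. Wu, C. Chen, and Z. Guo. Communication-efficient federated AUC maximization with cyclic client participation. *TMLR*, 2026.

S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 2020.

Y. Ying, L. Wen, and S. Lyu. Stochastic online AUC maximization. *NeurIPS*, 2016.

Z. Yuan, Z. Guo, Y. Xu, Y. Ying, and T. Yang. Federated deep AUC maximization for heterogeneous data with a constant communication complexity. *ICML*, 2021.

S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

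## A Appendix

### A.1 Basic Lemmas

Let $\pi_t$ denote the conversation after $t$ phases. Its possible values form a prefix-free set of strings of length at most $B$, so there are at most $2^B$ of them.

**Lemma 1.**

*(a) Given $(u_{<i},\pi_t)$, the matrices $U$ and $V$ are independent. A further one-sided phase does not change the conditional law of the silent party's matrix.*

*(b) Given $u_{<i}$, each matrix is uniform among the orthogonal matrices with a prescribed restriction to a known subspace of dimension at most $i$.*

*Proof.* Suppose that two variables are conditionally independent, and we reveal a function of the first variable and of the information already conditioned on. They remain conditionally independent, and the law of the second is unchanged. Apply this while revealing $u_1,\dots,u_{i-1}$ and then the successive bits. This proves (a).

Revealing $u_j$ reveals the value of $M_j$ on a known vector. Part (b) follows by induction from the invariance of Haar measure. □

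**Lemma 2.** *Let $m\ge8$ and $\dim W\le m/2$. Let $\nu$ be uniform on the orthogonal matrices with a prescribed restriction to $W$. Define*

$$\phi(M)^2=\int\|Q_zMw_z\|^2\,\lambda(dz),$$

*where $\lambda$ is a finite measure, each $Q_z$ is an orthogonal projection of rank at most $s$, each $w_z\perp W$, and $S:=\int w_zw_z^\top\lambda(dz)\preceq2I$. Then every probability law $\nu'$ satisfies*

$$\mathbb E_{\nu'}\phi^2\le\frac{4s}{m}\operatorname{tr}S+\frac{C_0}{m}\big(\mathrm{KL}(\nu'\|\nu)+1\big),\qquad C_0=768.$$

*Proof.* Let $m'=m-\dim W$. The support of $\nu$ consists of two isometric copies of $SO(m')$. On either copy, $Mw_z$ is uniform on a sphere of radius $\|w_z\|$ in an $m'$-dimensional subspace. Hence the mean of $\phi^2$ on either copy is at most $a^2:=(2s/m)\operatorname{tr}S$.

The function $\phi$ is a seminorm, and $\phi(M)^2\le\operatorname{tr}(MSM^\top)\le2\|M\|_F^2$. It is therefore $\sqrt2$-Lipschitz.

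We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $F$ is $L$-Lipschitz on $SO(m')$ in the Frobenius metric, then under Haar measure

$$\Pr[F\ge\mathbb EF+x]\le e^{-(m'-2)x^2/(24L^2)}.$$

Since $m'-2\ge m/4$, this gives $\nu(\phi\ge a+x)\le e^{-mx^2/192}$. Consequently $\mathbb E_\nu\exp\big(m(\phi-a)_+^2/384\big)\le2$. The variational formula for relative entropy yields

$$\mathbb E_{\nu'}(\phi-a)_+^2\le\frac{384}{m}\big(\mathrm{KL}(\nu'\|\nu)+\ln2\big).$$

Finally, $\phi^2\le2a^2+2(\phi-a)_+^2$. □

**Lemma 3.** *Let $0\preceq S_a\preceq I$ for $a=1,\dots,r$, and put $S=\sum_aS_a$. Let $G$ project onto the eigenvectors of $S$ with eigenvalue greater than $2$. Then*

$$\operatorname{tr}(GS)\le2\sum_{a\ne b}\operatorname{tr}(S_aS_b).$$

*Proof.* Put $F=[S_1^{1/2},\dots,S_r^{1/2}]$. The matrices $S=FF^\top$ and $F^\top F$ have the same nonzero eigenvalues $\lambda_j$. The block-diagonal part of $F^\top F$ has norm at most $1$. The remaining part has squared Frobenius norm $\sum_{a\ne b}\operatorname{tr}(S_aS_b)$. By the Hoffman–Wielandt inequality, this sum is at least $\sum_j(\lambda_j-1)_+^2$. For $\lambda>2$, we have $\lambda\le2(\lambda-1)^2$. □

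**Lemma 4.** *For every $i\ge1$, $\mathbb E\langle v_0,v_i\rangle^2\le i/m$. Moreover, with probability at least $1-4\Lambda^2/\sqrt m$, the vector $f=A^{-1}v_0=\sum_{i\ge0}q^iv_i$ satisfies*

$$\Lambda/4\le\|f\|^2\le\Lambda.\tag{5}$$

*Proof.* The inner product vanishes for odd $i$, and the first claim is trivial for $i>m$. For the remaining cases, let $O=VU$, which is Haar distributed. Put $a_j=O^je_1$ and $D_j=\mathrm{span}(a_0,\dots,a_{j-1})$, with $D_0=\{0\}$.

Given $a_0,\dots,a_j$, the matrix $O$ is uniform subject to its restriction to $D_j$. Since $D_{j+1}=OD_j+\mathbb Ra_0$, we have $\Pi_{D_{j+1}}=\Pi_{OD_j}+Q$ for a known projection $Q$ of rank at most one. Thus

$$\|\Pi_{D_{j+1}}a_{j+1}\|^2=\|\Pi_{D_j}a_j\|^2+\|QO\Pi_{D_j^\perp}a_j\|^2.$$

For $j\le m/2$, the last term has mean at most $2/m$. Hence $\mathbb E\langle a_0,a_j\rangle^2\le2j/m$ for $1\le j\le m/2$, which is the first claim for $i=2j$.

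Since $T$ is orthogonal, $\langle v_a,v_b\rangle=\langle v_0,v_{|a-b|}\rangle$. It follows that

$$(1-q^2)\|f\|^2=1+2\sum_{i\ge1}q^i\langle v_0,v_i\rangle.$$

The second term has mean absolute value at most $2\sum_i iq^i/\sqrt m\le2\Lambda^2/\sqrt m$. By Markov's inequality, it is at most $1/2$ in absolute value with the stated probability. Now use $3/2\le\Lambda(1-q^2)\le2$. □

**Lemma 5.** *Let $m\ge3072$. For each fixed seed, Algorithm 1 on the instances (3) is a two-party conversation that can be divided into $n\le CR_{\rm eff}+3$ phases.*

*Proof.* Within each round, write Alice's message first and then Bob's messages. Prefix-freeness ensures that the bits so far determine the next speaker.

Repeat a cycle of three phases: the next $\ell$ bits, the rest of Alice's message in the current round, and the rest of Bob's messages in that round. Each cycle consists of whole rounds. Each cycle except possibly the last contains at least $\ell$ bits, and so contributes at least $\ell/d$ to $\sum_t\min\{1,b_t/d\}$. There are therefore at most $R_{\rm eff}\,d/\ell+1$ cycles. Pad with empty phases to make their number independent of the input. □

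### A.2 The Main Recursion

In this subsection, assume $B\ge m$ and $\tau=(B/m^2)^{1/3}\le1/8$. Set

$$s=\lceil m\tau\rceil,\qquad r=\lceil m\tau^2\rceil.$$

Since $m\tau^3\ge1$, every $1\le i\le1/\tau$ satisfies

$$s+i\le\frac m2,\quad\frac is\le\tau,\quad\frac rs\le2\tau,\quad\frac sm\le2\tau,\quad\frac{B+1}{mr}\le2\tau,\quad\frac1m\le\tau.\tag{6}$$

Define

$$\Sigma_{i,t}=\mathbb E[u_iu_i^\top\mid u_{<i},\pi_t],\qquad K_{i,t}=\mathbb E\|\Sigma_{i,t}\|_{(s)}.$$

Each $\Sigma_{i,t}$ has trace one, so its eigenvalues after the first $s$ are at most $1/s$. By Jensen's inequality, $K_{i,t}$ is nondecreasing in $t$.

**Lemma 6.** *Let $C_1=26+6C_0$. For $1\le i\le1/\tau$,*

$$K_{i+1,t}\le K_{i,t}+C_1\tau\qquad(0\le t\le n),\tag{7}$$

$$K_{i+1,t+1}\le\tfrac12K_{i,t}+\tfrac12K_{i,t+1}+C_1\tau\qquad(0\le t<n).\tag{8}$$

*Proof.* We first prove (8) when phase $t+1$ is short. Write $u=u_i$ and $M=M_{i+1}$, and let $\zeta$ be the bits of this phase.

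Let $\nu_0$ be the law of $M$ given $u_{<i}$, and let $D$ be its subspace from Lemma 1(b). Let $\nu_1$ be the law of $M$ given $(u_{<i},\pi_t)$. Then $J=\mathrm{KL}(\nu_1\|\nu_0)$ satisfies

$$\mathbb EJ=I(M;\pi_t\mid u_{<i})\le B.\tag{9}$$

In Steps 1–4, we condition on $(u_{<i},\pi_t)$. The variable $\zeta$ then takes at most $2^\ell$ values. The vector $u$ is a function of the other party's matrix $M_i$. By Lemma 1(a), $u$ and $M$ are independent, and they remain independent given $\zeta$.

*Step 1: Separate the old knowledge.* Let $W_0$ be spanned by $s$ leading eigenvectors of $\Sigma_{i,t}$. Put $W=W_0+D$ and $w=\Pi_{W^\perp}u$. Then

$$\mathbb E\|\Pi_Wu\|^2\le\|\Sigma_{i,t}\|_{(s)}+\frac is,\qquad\mathbb E\,ww^\top\preceq\frac1sI,\qquad\mathbb E\|w\|^2\le1.\tag{10}$$

Let $L$ be spanned by $s$ leading eigenvectors of $\Sigma_{i+1,t+1}$. This subspace is a function of $(\zeta,u)$. Let $Y$ be the restriction of $M$ to $W$, and put $Q=\Pi_{L+MW}-\Pi_{MW}$. Then $Q=Q(\zeta,u,Y)$ is a projection of rank at most $s$. Since $M$ is orthogonal,

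$$\|\Pi_LMu\|^2\le\|\Pi_{L+MW}Mu\|^2=\|\Pi_Wu\|^2+\|QMw\|^2.$$

With $\Gamma=\mathbb E\|QMw\|^2$, we obtain

$$\mathbb E\|\Sigma_{i+1,t+1}\|_{(s)}\le\|\Sigma_{i,t}\|_{(s)}+\frac is+\Gamma.\tag{11}$$

*Step 2: Measure the new knowledge.* Let $\lambda_\zeta$ be the law of $u$ given $\zeta$. It is also the law of $u$ given $(\zeta,M)$. Define

$$\Sigma_\zeta=\int ww^\top\lambda_\zeta(du)=\Pi_{W^\perp}\Sigma_{i,t+1}\Pi_{W^\perp},\qquad\rho_\zeta=\|\Sigma_\zeta\|\le1,\qquad\bar\rho=\mathbb E\rho_\zeta.$$

Some unit vector $x\perp W$ satisfies $x^\top\Sigma_{i,t+1}x=\rho_\zeta$. Adding it to $W_0$ shows that

$$\rho_\zeta+\operatorname{tr}(\Pi_{W_0}\Sigma_{i,t+1})\le\|\Sigma_{i,t+1}\|_{(s+1)}\le\|\Sigma_{i,t+1}\|_{(s)}+\frac1s.$$

Since $\mathbb E\Sigma_{i,t+1}=\Sigma_{i,t}$, it follows that

$$\bar\rho\le\mathbb E\|\Sigma_{i,t+1}\|_{(s)}-\|\Sigma_{i,t}\|_{(s)}+\frac1s.\tag{12}$$

*Step 3: Replay the phase.* Given $M$, draw $\zeta_1,\dots,\zeta_r$ independently from the conditional law of $\zeta$. Using independent coins, keep replay $a$ with probability $\rho_{\zeta_a}$. Let $Z$ record which replays are kept, together with the value $\zeta_a$ for each kept replay. By subadditivity of entropy,

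$$\mathrm{Ent}(Z)\le r(1+\ell\bar\rho).\tag{13}$$

Set $S_a=\Sigma_{\zeta_a}/\rho_{\zeta_a}$ if replay $a$ is kept, and $S_a=0$ otherwise. Then $0\preceq S_a\preceq I$. Given $M$, these matrices are independent, with mean

$$\mathbb E[S_a\mid M]=\mathbb E[\Sigma_\zeta\mid M]=\mathbb E[ww^\top\mid M]=\mathbb E\,ww^\top.$$

The second equality uses independence of $u$ and $M$ given $\zeta$. The third uses their independence before the phase.

Put $S=\sum_aS_a$. By (10), $\mathbb E\operatorname{tr}S\le r$ and $\mathbb E\operatorname{tr}(S_aS_b)\le1/s$ for $a\ne b$. The projection $G$ of Lemma 3 therefore satisfies

$$\mathbb E\operatorname{tr}(GS)\le2r^2/s.\tag{14}$$

Both $S$ and $G$ are functions of $Z$, and their ranges lie in $W^\perp$.

*Step 4: Bound $\Gamma$.* If $\rho_\zeta=0$, then $w=0$ almost surely under $\lambda_\zeta$. Weighting each kept replay by its inverse probability therefore gives

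$$r\Gamma=\mathbb E\sum_{a\text{ kept}}\frac1{\rho_{\zeta_a}}\int\|Q(\zeta_a,u,Y)Mw\|^2\,\lambda_{\zeta_a}(du).$$

Split $w=Gw+(I-G)w$. This gives $r\Gamma\le2\,\mathbb E\operatorname{tr}(GS)+2\,\mathbb E\phi(M)^2$, where

$$\phi(M)^2=\sum_{a\text{ kept}}\frac1{\rho_{\zeta_a}}\int\|Q(\zeta_a,u,Y)M(I-G)w\|^2\,\lambda_{\zeta_a}(du).$$

For fixed $(Z,Y)$, this function has the form required by Lemma 2. Its second-moment matrix is $(I-G)S(I-G)\preceq2I$, whose trace is at most $\operatorname{tr}S$. Since $D\subseteq W$, the reference law $\nu_0(\cdot\mid Y)$ is uniform on the orthogonal matrices extending $Y$. By the chain rule,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(M\mid Z,Y)\,\|\,\nu_0(\cdot\mid Y)\big)\le J+I(M;Z\mid Y)\le J+\mathrm{Ent}(Z).$$

Apply Lemma 2 for each $(Z,Y)$, average, and use (13) and (14). We get

$$\Gamma\le\frac{4r}s+\frac{8s}m+\frac{2C_0}m\Big(\frac{J+1}r+1\Big)+\frac{2C_0\ell}m\,\bar\rho.\tag{15}$$

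Our choice of $\ell$ gives $2C_0\ell/m\le1/2$.

*Step 5: Average.* Substitute (12) into (15), and then substitute the result into (11). Average over $(u_{<i},\pi_t)$, using (6) and (9). This yields

$$K_{i+1,t+1}\le K_{i,t}+\tfrac12(K_{i,t+1}-K_{i,t})+(26+6C_0)\tau,$$

which is (8) for a short phase. Applying the same argument to an empty phase inserted after phase $t$ gives (7).

*Step 6: One-sided phases.* If the writer of phase $t+1$ does not own $M_{i+1}$, then Lemma 1(a) and (7) give

$$K_{i+1,t+1}=K_{i+1,t}\le K_{i,t}+C_1\tau.$$

Otherwise the writer does not own $M_i$, and

$$K_{i+1,t+1}\le K_{i,t+1}+C_1\tau=K_{i,t}+C_1\tau.$$

In both cases, (8) follows from $K_{i,t}\le K_{i,t+1}$. □

## B Proofs of the Theorems

### B.1 Proof of Theorem 3

The claim is trivial if $\tau>1/8$ or $i>1/\tau$. Otherwise, let $X_j$ be binomial with parameters $(j,1/2)$. We claim that

$$K_{i,t}\le\Pr[X_{i-1}<t]+C_1i\tau\qquad(0\le t\le n).$$

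For $i=1$, this holds because $K_{1,0}=s/m\le2\tau$ and $K_{1,t}\le1$. For the induction step, use (7) at $t=0$. For the other values, use (8) and

$$\Pr[X_i<t+1]=\tfrac12\Pr[X_{i-1}<t]+\tfrac12\Pr[X_{i-1}<t+1].$$

Finally, $\mathbb E\langle\xi,u_i\rangle^2=\mathbb E\,\xi^\top\Sigma_{i,n}\xi\le K_{i,n}$, and

$$\Pr[X_{i-1}<n]\le2^{n-1}\,\mathbb E\,2^{-X_{i-1}}=2^{n-1}(3/4)^{i-1}\le2^n(3/4)^i.\qquad\square$$

By taking the appropriate block, Theorem 3 also applies to $v_i$ and $\xi\in\mathbb R^d$. Since $2^{1/4}\cdot3/4<0.9$, for $j\ge\max\{4n,1\}$ and $a\ge0$ it gives

$$\mathbb E\langle\xi,v_{j+a}\rangle^2\le0.9^j(3/4)^a+C_1(j+a)\tau,\tag{16}$$

whenever $\|\xi\|\le1$ and $\xi$ is determined by the conversation and $u_{<j}$.

### B.2 Proof of Theorem 1

Use the instances (3) with $\beta=\Lambda^{-1/2}$. Suppose that $R_{\rm eff}<ck$ and $B<cd^2/k^6$. Fix a seed for which the protocol succeeds with probability at least $1/2$ over $(U,V)$. We take $c$ sufficiently small below. This also makes $k\ge\ln(1/c)$ large.

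Let $\mathcal E$ be the event that the protocol succeeds and (5) holds. By Lemma 4 and $d\ge k^7/c$, we have $\Pr[\mathcal E]\ge0.4$.

*Step 1: Recover $f$ from the output.* Put

$$\hat\alpha=1-\beta\langle v_0,\hat\theta\rangle,\qquad g=\tfrac12\nabla P(\hat\theta)=H\hat\theta-\beta\hat\alpha v_0.$$

Since $v_0^\top H^{-1}v_0=\|f\|^2$, on $\mathcal E$ we have $\beta^2v_0v_0^\top\preceq H$. Therefore

$$\epsilon\ge P(\hat\theta)-P^*=g^\top(H+\beta^2v_0v_0^\top)^{-1}g\ge\tfrac12\|A^{-1}g\|^2=\tfrac12\|A^\top\hat\theta-\beta\hat\alpha f\|^2.$$

The minimizer $\theta^*$ satisfies $1-\beta\langle v_0,\theta^*\rangle=(1+\beta^2\|f\|^2)^{-1}\ge1/2$. Also, $\beta^2\langle v_0,\hat\theta-\theta^*\rangle^2\le P(\hat\theta)-P^*\le\epsilon$. Hence $\hat\alpha\ge1/4$, and the vector $\tilde f=A^\top\hat\theta/(\beta\hat\alpha)$ satisfies

$$\|\tilde f-f\|\le6\sqrt{\epsilon\Lambda},\qquad\|\tilde f\|\le2\sqrt\Lambda.$$

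Both parties know $\hat\theta=(\hat\theta_1,\hat\theta_2)$ and $\hat\alpha$. Moreover,

$$A^\top\hat\theta=(\hat\theta_1-qU^\top\hat\theta_2,\ \hat\theta_2-qV^\top\hat\theta_1).$$

So Alice can compute the first block of $\tilde f$, and Bob the second.

Append two one-sided phases. Each party sends the point nearest to its block in a fixed $\sqrt{\epsilon\Lambda}$-net of the ball of radius $2\sqrt\Lambda$ in $\mathbb R^m$. If $\hat\alpha=0$, it sends a fixed net point. This costs $O(m\ln(1/\epsilon))$ bits. The extended conversation determines a vector $\hat f$ such that, on $\mathcal E$,

$$\|\hat f-f\|\le8\sqrt{\epsilon\Lambda}\le16\sqrt\epsilon\,\|f\|.$$

By Lemma 5, the extended conversation has $n\le Cck+5$ phases. Its length is at most $B'=cd^2/k^6+Cm\ln(1/\epsilon)$, and $B'\ge m$. Since $d\ge k^7/c$,

$$\tau=(B'/m^2)^{1/3}\le Cc^{1/3}/k^2.$$

*Step 2: An accurate solution reveals the tail of the path.* Let $j=\lfloor\Lambda\ln(1/\epsilon)/8\rfloor$. For small $c$, we have

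$$j\ge k/12,\qquad j\ge4n,\qquad j+\Lambda\le k,\qquad q^j\ge e^{-2j/\Lambda}\ge\epsilon^{1/4}.$$

Let $\xi$ be the normalization of $\hat f-\sum_{i<j}q^iv_i$, with $\xi=0$ if this vector vanishes. Then $\xi$ is determined by the conversation and $u_{<j}$. On $\mathcal E$,

$$q^{-j}\Big(\hat f-\sum_{i<j}q^iv_i\Big)=T^jf+h,\qquad\|h\|\le16\epsilon^{1/4}\|f\|\le\|f\|/4.$$

Consequently, on $\mathcal E$,

$$\langle\xi,T^jf\rangle\ge\|T^jf+h\|-\|h\|\ge\|f\|/2\ge\sqrt\Lambda/4.\tag{17}$$

*Step 3: The tail is still hidden.* We have $T^jf=\sum_{a\ge0}q^av_{j+a}$. The weights $q^a/\Lambda$ form a probability distribution with mean at most $\Lambda$. By (16) and Jensen's inequality,

$$\mathbb E|\langle\xi,T^jf\rangle|\le8\cdot0.9^{j/2}+\Lambda\sqrt{C_1(j+\Lambda)\tau}.$$

Together with (17), Markov's inequality gives

$$\Pr[\mathcal E]\le32\cdot0.9^{j/2}+4k\sqrt{C_1\tau}\le32\cdot0.9^{k/24}+Cc^{1/6}.$$

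For sufficiently small $c$, this contradicts $\Pr[\mathcal E]\ge0.4$. □

### B.3 Proofs of the Corollaries

For Corollary 1, let $c$ be the constant of Theorem 1 and take $\kappa=2c/\epsilon^2$, which is at least $8$ for small $\epsilon$. On an instance satisfying Assumption 2, the PL inequality shows that $\|\nabla P(\hat\theta)\|\le\epsilon$ implies $P(\hat\theta)-P^*\le c$. Apply Theorem 1 with accuracy $c$. Its parameter is $k=\sqrt{2c}\,\ln(1/c)/\epsilon$, and the claim follows for small enough $c'$. □

For Corollary 2, take $N=2$ and stream Alice's examples before Bob's. The parties simulate $p$ passes in $2p$ rounds by sending the memory state. Thus $R_{\rm eff}\le2p$ and $B\le2p\,d^2/k^7$. Either alternative in Theorem 1 gives $2p\ge ck$. □

### B.4 Proof of Theorem 2

Use (3) with Gaussian $\omega,\omega'$ and $\beta=\gamma/\sqrt\Lambda\le1$. The score difference $\langle\theta,x^+-x^-\rangle$ is normal, with mean $\beta\langle v_0,\theta\rangle$ and variance $\|A\theta\|^2$. We obtain the classical binormal formula (Su & Liu, 1993):

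$$\mathrm{AUC}(\theta)=\Psi\Big(\frac{\beta\langle v_0,\theta\rangle}{\|A\theta\|}\Big)\quad(\theta\ne0),\qquad\mathrm{AUC}(0)=\frac12.$$

Since $A$ is normal, the maximum is $\Psi(\beta\|f\|)$. Lemma 4 and $4\Lambda^2/\sqrt m\le3\kappa^{-3/4}$ prove the first claim.

The second claim is trivial for bounded $\kappa$ after increasing $C$, so we may assume $m\ge3072$. Fix the seed, and let $n$ be given by Lemma 5. With the bit budget $d^2/\kappa^3\ge m$, Theorem 3 applies with $\tau\le\Lambda^{-2}$. Set

$$j=4n+\lceil20\ln\Lambda\rceil\le C(R_{\rm eff}+\ln\kappa).$$

If $j>\Lambda$, the claim is again trivial. Assume therefore that $j\le\Lambda$, which implies $j^3\le m$.

Let $f_j=\sum_{i<j}q^iv_i$, so that $v_0=Af_j+q^jv_j$. Let $\xi$ be the normalization of $\hat\theta$, with $\xi=0$ if $\hat\theta=0$. Since $\|A^\top\hat\theta\|=\|A\hat\theta\|\ge\|\hat\theta\|/\Lambda$, for $\hat\theta\ne0$ we have

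$$\frac{|\langle v_0,\hat\theta\rangle|}{\|A\hat\theta\|}\le\|f_j\|+\Lambda|\langle\xi,v_j\rangle|.$$

Lemma 4 gives $\mathbb E\|f_j\|^2\le j+j^2\sqrt{j/m}\le2j$. Inequality (16) gives

$$\Lambda^2\,\mathbb E\langle\xi,v_j\rangle^2\le\Lambda^2\,0.9^j+C_1j\le1+C_1j.$$

Finally, $\Psi(x)\le\frac12+|x|$, and so

$$\mathbb E\,\mathrm{AUC}(\hat\theta)\le\frac12+C\beta\sqrt j\le\frac12+C\gamma\sqrt{\frac{R_{\rm eff}+\ln\kappa}{\sqrt\kappa}}.$$

Averaging over the seed completes the proof. □
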